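# Convergence of alternating SMO for SVM+ without a step-size threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pechyony, Izmailov, Vashist and Vapnik proposed *alternating SMO* (aSMO) for solving the dual problem of SVM+. They proved termination for a modified algorithm, which never decreases a variable smaller than a threshold $\kappa>0$, and left the case $\kappa=0$ open. We settle this case. The answer depends on which variable of a three-variable working set is kept during the second-order selection. If it always comes from the same class, then aSMO terminates for all kernels, initial points and tolerances $\tau>0$, at distance $O(\tau)$ from the solution set. For $\tau=0$ its iterates converge to a single solution, and the convergence is linear unless this solution is degenerate in both kinds of dual variables. If the variable with the smaller index is kept, then aSMO can run forever on eight examples. We also show that a constant-time test makes aSMO stop within $O(\log(1/\tau))$ iterations on every instance, uniformly in the initial point. Without the test, no uniform bound exists.

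## 1 Introduction

In *Learning Using Privileged Information* [15], each training example comes with additional features that are unavailable at test time. The SVM+ algorithm uses these features to model the slacks of SVM. Its dual problem is

$$
(1.1)\qquad \max_{\alpha,\beta}\ \sum_{i=1}^n\alpha_i-\frac12\sum_{i,j=1}^n\alpha_i\alpha_jy_iy_jK_{ij}-\frac1{2\gamma}\sum_{i,j=1}^n(\alpha_i+\beta_i-C)(\alpha_j+\beta_j-C)K^*_{ij}
$$

$$
(1.2)\qquad \text{s.t.}\quad \sum_{i=1}^n(\alpha_i+\beta_i-C)=0,\qquad \sum_{i=1}^ny_i\alpha_i=0,\qquad \alpha,\beta\ge0 .
$$

Here $C,\gamma>0$, the kernel matrices $K$ and $K^*$ are positive semidefinite, and both labels $y_i=\pm1$ occur.

Following Platt's SMO [11], Pechyony et al. [10] developed aSMO, which changes two or three variables per iteration. Their convergence result uses a theorem of Bordes et al. [2] and requires that only variables larger than some $\kappa>0$ be decreased. The modified algorithm stops, and its output approaches optimality as $\kappa$ and the tolerance $\tau$ tend to zero. No rate is given, and termination for $\kappa=0$ is left open in [10, Sec. 5].

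More is known for SVM, which has one equality constraint. Keerthi and Gilbert [6] and Takahashi and Nishi [13] proved termination without a threshold. Fan et al. [3] proved that second-order selection converges, at a linear rate for nondegenerate problems with a positive definite kernel. Recent linear rates cover a safeguarded almost cyclic method with one equality constraint [8] and a polytope distance method with away steps [4]. For several equality constraints, List and Simon [9] obtained a polynomial iteration bound and Tseng and Yun [14] obtained linear convergence. Both choose the working set through an auxiliary optimization problem involving the distances to the bounds. The rule of aSMO ignores these distances, so its steps can be arbitrarily short, and none of these results applies to it.

In this paper we analyze aSMO with $\kappa=0$. A three-variable working set contains one $\alpha$ from each class. The algorithm keeps one of them and reselects the other, and [10] does not specify which is kept. Under the *class convention*, it keeps the variable of the positive example; keeping the negative one is symmetric. Under the *index convention*, it keeps the variable with the smaller index. We prove the following.

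1. Under the class convention, aSMO stops for every $\tau>0$, and its output is within $O(\tau)$ of the solution set. For $\tau=0$ the whole sequence converges to a solution (Theorem 4.2). No assumption on the data is needed.
2. This convergence is linear if the limit has no degenerate $\alpha$ or no degenerate $\beta$ (Theorem 5.2). The kernels may be singular and the solution need not be unique.
3. Only one kind of step can prevent a polynomial iteration bound. Excluding it takes a constant-time test and gives a global linear rate on every instance (Theorem 5.1 and Corollary 5.1).
4. Under the index convention, aSMO can run forever and converge to a non-optimal point. Under the class convention, its number of iterations can be unbounded over the initial points of one instance (Theorem 6.1).

The termination proof and the polynomial bound make no comparison between the slope of the chosen direction and the largest available slope. They restrict only which variables may leave zero and, for the bound, the one kind of step in item 3.

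Sec. 2 contains the definitions and two standard lemmas, and Sec. 3 reviews aSMO. We prove convergence in Sec. 4 and rates in Sec. 5. The counterexamples are in Sec. 6, and Sec. 7 lists the remaining questions.

## 2 Definitions

We use the variables $x=(\alpha,\beta/2)\in\mathbb R^{2n}$ and split the coordinates into three *groups*,

$$P=\{i\le n:y_i=1\},\qquad N=\{i\le n:y_i=-1\},\qquad B=\{n+1,\dots,2n\}.$$

Writing $x(G)=\sum_{i\in G}x_i$, the domain (1.2) becomes

$$\mathcal F=\{x\ge0:\ x(P)=x(N)=nC/2-x(B)\}.$$

Its $\ell_1$-diameter is at most $2nC$. Let $f$ be the objective (1.1), $g$ its gradient and $-Q$ its Hessian in these variables. Let $E(x)=\max_{\mathcal F}f-f(x)$, and let $\operatorname{dist}(x)$ be the $\ell_1$-distance from $x$ to the set of maximizers.

In these variables, the directions of aSMO form the set $\mathcal U=I_1\cup I_2\cup I_3$, where:

1. $I_1$ consists of the vectors $(e_i-e_j)/2$ with $i\ne j$ in $B$.
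2. $I_2$ consists of the vectors $e_i-e_j$ with $i\neq j$ both in $P$ or both in $N$.
3. $I_3$ consists of the *up* directions $e_p+e_q-e_r$ and the *down* directions $e_r-e_p-e_q$, with $p\in P$, $q\in N$, $r\in B$.

The elements of $I_1\cup I_2$ are *pair* directions. A direction $u$ is *feasible* at $x$ if $x_i>0$ whenever $u_i<0$. Its *slope* is $g(x)^Tu$ and its *curvature* is $u^TQu$. Let $V(x)$ be the largest slope of a feasible direction in $\mathcal U$, or zero if no such slope is positive.

We fix $L>0$ that bounds the curvature of all $u\in\mathcal U$ and of all $e_i-e_j$ with $i,j\in B$. If $K_{ii},K^*_{ii}\le1$, we may take $L=4+16/\gamma$.

**DEFINITION 2.1.** A *run* is a finite or infinite sequence $x^{k+1}=x^k+\lambda_ku^k$ in $\mathcal F$, where $u^k\in\mathcal U$ is feasible at $x^k$ and has slope $v_k>0$, and $\lambda_k$ maximizes $f(x^k+\lambda u^k)$ subject to feasibility. We write $g^k=g(x^k)$ and $E_k=E(x^k)$.

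**DEFINITION 2.2.** A step *empties* a coordinate if it changes it from positive to zero, and *revives* it if it changes it from zero to positive. A step is *clipped* if it empties some coordinate, and *free* otherwise. A coordinate $i$ is a *leader* at $x$ if $g_i(x)$ is maximal within the group of $i$.

Exact line search gives $\lambda_k\,(u^k)^TQu^k\le v_k$, with equality for a free step. Hence the gain of a step satisfies

$$
(2.3)\qquad E_k-E_{k+1}\ge\frac{\lambda_kv_k}2,\qquad\text{and}\qquad E_k-E_{k+1}\ge\frac{v_k^2}{2L}\ \text{ if the step is free.}
$$

The first lemma is a quantitative form of [10, Proposition 5.1]. It is an instance of Rockafellar's conformal decomposition [12].

**LEMMA 2.1.** *For $x,x'\in\mathcal F$ we can write $x'-x=\sum_jc_ju_j$, where each $u_j\in\mathcal U$ is feasible at $x$, $c_j>0$ and $\sum_jc_j\le\|x'-x\|_1$.*

*Proof.* The vector $d=x'-x$ satisfies $d(P)=d(N)=-d(B)$. If $d\ne0$, there is a $u\in\mathcal U$ whose nonzero entries have the same signs as the corresponding entries of $d$. It is an up direction if $d(P)>0$, a down direction if $d(P)<0$, and a pair direction if $d(P)=0$.

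Subtract from $d$ the largest multiple of $u$ that reverses no sign. This preserves the equations and shrinks the support, so repeating it gives a finite decomposition. If $u_j$ is negative at $i$, then $x_i>x_i'\ge0$, so $u_j$ is feasible. There is no cancellation and $\|u_j\|_1\ge1$, so $\sum_jc_j\le\|x'-x\|_1$. ∎

The second lemma uses Hoffman's theorem [5]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation.

**LEMMA 2.2.** *There is a $\mu>0$ such that $E(x)\ge\mu\operatorname{dist}(x)^2$ on $\mathcal F$. For any such $\mu$ and all $x\in\mathcal F$,*

$$
(2.4)\qquad \operatorname{dist}(x)\le V(x)/\mu,\qquad E(x)\le\min\{2nC\,V(x),\ V(x)^2/\mu\}.
$$

*Proof.* For a maximizer $x^*$,

$$E(x)=g(x^*)^T(x^*-x)+\tfrac12\|Q^{1/2}(x-x^*)\|_2^2,$$

and both terms are nonnegative on $\mathcal F$. So the maximizers are the points of $\mathcal F$ with $g(x^*)^T(x-x^*)=0$ and $Q^{1/2}(x-x^*)=0$. A point $x\in\mathcal F$ violates this system by at most $E(x)+\sqrt{2E(x)}$. Since $E$ is bounded on $\mathcal F$, Hoffman's theorem gives $\mu$.

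Concavity and Lemma 2.1, applied to a nearest maximizer, give $E(x)\le V(x)\operatorname{dist}(x)$. This implies (2.4). ∎

## 3 Review of alternating SMO

Given $x^0\in\mathcal F$ and $\tau\ge0$, aSMO with $\kappa=0$ generates a run and stops when $V(x^k)\le\tau$. It chooses the direction in three stages [10, Sec. 4].

1. For each $t\in\{1,2,3\}$, find a steepest feasible direction in $I_t$. Discard type $t$ if it has no feasible direction of slope greater than $\tau$.
2. For $t=1,2$, keep the increased coordinate of this direction. For $t=3$, keep $r$ and one of $p,q$. The *candidates* are the feasible directions of slope greater than $\tau$ obtained by reselecting the remaining coordinate.
3. Choose a candidate with the largest *score* $(g^Tu)^2/(u^TQu)$, which is twice the unclipped gain.

The class convention keeps $p$, and the index convention keeps $\min(p,q)$. They agree if the positive examples are listed first.

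Ties are broken arbitrarily. As in [3], a zero curvature in the score is replaced by a fixed positive number. Our results hold whether or not stage 2 is allowed to reverse the sign of a direction in $I_3$. Arithmetic is exact.

Let $\theta\in(0,1]$ be the square root of the ratio of the smallest to the largest denominator of the score over $\mathcal U$. Some direction of slope $V(x^k)$ is a candidate. Therefore, as observed for SVM in [3],

$$
(3.5)\qquad v_k\ge\theta\,V(x^k).
$$

The constant $\theta$ can be arbitrarily small, and the termination proof does not use it.

## 4 Convergence results for alternating SMO

In SVM a clipped step moves mass between two variables. In SVM+ an up step copies one amount into two variables, and a down step subtracts one variable from another. Together they can create shorter and shorter steps. The following property prevents this.

**DEFINITION 4.1.** A run is *anchored* if every revived coordinate in $P\cup B$ is a leader at the start of the step that revives it.

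Nothing is required of the coordinates in $N$, of the decreased coordinates, or of increased coordinates that are already positive.

**THEOREM 4.1.** *Let $\tau>0$. Every anchored run whose slopes are all at least $\tau$ is finite.*

*Proof.* Suppose the run is infinite. We begin as in the proofs for SVM [6, 13]. By (2.3), $\sum_k\lambda_k<\infty$ and only finitely many steps are free. Hence $x^k$ converges, and $g^k$ converges to some $\bar g$.

Let $Z$ be the set of coordinates that are emptied infinitely often. After discarding an initial part of the run, we may assume that:

- every step is clipped;
- only coordinates in $Z$ are emptied;
- every direction $u$ that is used is used infinitely often, so $\bar g^Tu\ge\tau>0$.

Put $m_P=\max_{i\in P}\bar g_i$ and $m_B=\max_{i\in B}\bar g_i$. Each coordinate in $Z$ is revived infinitely often. Since the run is anchored,

$$
(4.6)\qquad \bar g_p=m_P\ \text{ for }p\in Z\cap P,\qquad \bar g_r=m_B\ \text{ for }r\in Z\cap B .
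$$

We claim that

$$
(4.7)\qquad \bar g_q>m_B-m_P\ \text{ for }q\in Z\cap N .
$$

It suffices to consider a $q\in Z\cap N$ with the smallest $\bar g_q$. Some step increases $x_q$. If it were a pair step $e_q-e_j$, it would empty $j$. Then $j\in Z\cap N$ and $\bar g_j<\bar g_q$, contrary to the choice of $q$. So it is an up step $e_p+e_q-e_r$. This step empties $r$, so $r\in Z$, and (4.6) gives $\bar g_q>\bar g_r-\bar g_p\ge m_B-m_P$. This proves (4.7).

By (4.6) and (4.7), a down direction $u=e_r-e_p-e_q$ with $p,q\in Z$ has $\bar g^Tu<0$, so it is not used. Pair and up steps decrease only one coordinate. Thus every step decreases exactly one coordinate in $Z$ and empties it. Each coordinate that the step increases grows by the whole former value of the emptied coordinate.

Let $\delta$ be the smallest positive value of a coordinate in $Z$ at the start of the remaining run. By induction, every coordinate in $Z$ stays in $\{0\}\cup[\delta,\infty)$. Hence $\lambda_k\ge\delta$ for all $k$, which contradicts $\sum_k\lambda_k<\infty$. ∎

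We now verify the hypothesis for aSMO, together with a related property needed in Sec. 5.

**DEFINITION 4.2.** A run is *regular* if every coordinate revived by a pair step or a down step is a leader at the start of that step.

**PROPOSITION 4.1.** *The runs of aSMO are regular under any convention. Under the class convention they are also anchored.*

*Proof.* If a steepest feasible direction of $I_t$ has positive slope, then every coordinate it increases is a leader. Otherwise, replacing that coordinate by a leader of its group would give a steeper feasible direction. Every coordinate it decreases is positive.

So each coordinate kept in stage 2 is a leader or is positive, and a positive coordinate cannot be revived. The increased coordinate of a pair or down step is always a kept one. Under the class convention, so is the $P$-coordinate of an up step. ∎

**THEOREM 4.2.** *Run aSMO with $\kappa=0$ and the class convention on any instance of (1.1)–(1.2), from any $x^0\in\mathcal F$.*

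*(a) If $\tau>0$, it stops after finitely many iterations, at a point $x$ with*

$$\operatorname{dist}(x)\le\tau/\mu,\qquad E(x)\le\min\{2nC\tau,\ \tau^2/\mu\}.$$

*(b) If $\tau=0$, it either stops at a maximizer or converges to a maximizer $x^*$. In the second case $\liminf_kV(x^k)=0$ and*

$$
(4.8)\qquad \|x^k-x^*\|_1\le\frac{12}{\theta}\sqrt{E_k/\mu}.
$$

*Proof.* Part (a) follows from Proposition 4.1, Theorem 4.1 and (2.4).

Let $\tau=0$. If the algorithm stops, then $V=0$ and the point is optimal by (2.4). Suppose it does not stop. If $\liminf_kV(x^k)>0$, then by (3.5) a tail of the run contradicts Theorem 4.1. So $\liminf_kV(x^k)=0$. Since $E_k$ is decreasing, (2.4) gives $E_k\to0$.

We finish with the usual finite-length argument. By (2.3), (3.5) and (2.4),

$$\frac{\lambda_k\theta\sqrt{\mu E_k}}2\le E_k-E_{k+1}\le2\sqrt{E_k}\left(\sqrt{E_k}-\sqrt{E_{k+1}}\right).$$

Dividing by $\sqrt{E_k}>0$ and summing gives $\sum_{j\ge k}\lambda_j\le(4/\theta)\sqrt{E_k/\mu}$. Since $\|u^j\|_1\le3$, the sequence converges and satisfies (4.8). Its limit is optimal because $E_k\to0$. ∎

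## 5 Convergence rates and guarded aSMO

By (2.3), a free step makes substantial progress. To obtain a rate we must count the clipped steps, and only one kind of them causes difficulty.

**DEFINITION 5.1.** A down step $e_r-e_p-e_q$ is *bad* if it is clipped and, at its start,

$$
(5.9)\qquad \max_{i\in P}g_i+g_q>g_r\quad\text{or}\quad g_p+\max_{i\in N}g_i>g_r .
$$

Condition (5.9) says that some pair direction decreasing $p$ or $q$ is steeper than the down direction.

The next lemma counts steps through support sizes, as in the analysis of away-step Frank–Wolfe methods [7]. Up and down steps refill each other's supports, so this alone is not enough. The additional ingredient is a set $S$ of coordinates that only a few up steps can refill.

**LEMMA 5.1.** *Consider $T$ consecutive clipped steps of a regular run, with slopes at least $v>0$ and total gain less than $v^2/(6L)$. If $M$ of them are bad, then $T\le17n+4M$. If none is an up step, then $T\le3n$.*

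*Proof.* Denote the points by $x^0,\dots,x^T$. By (2.3), $\sum_k\lambda_k<v/(3L)$. Let $w$ be an element of $\mathcal U$ or a vector $e_i-e_j$ with $i,j$ in one group. The Cauchy–Schwarz inequality gives $|w^TQu^k|\le L$, so

$$
(5.10)\qquad |w^T(g^k-g^l)|<v/3\qquad\text{for all }0\le k,l\le T.
$$

In particular, if some pair step moves mass from $j$ to $i$, then $g_i>g_j$ at all of $x^0,\dots,x^T$.

Let $W$ be the set of coordinates that are leaders at none of these points. Every pair step empties a coordinate in $W$. By regularity, only up steps revive coordinates in $W$, and each revives at most two. Writing $T_{\rm pair}$, $T_{\rm up}$ and $T_{\rm down}$ for the numbers of steps of each kind, we get

$$
(5.11)\qquad T_{\rm pair}\le2n+2T_{\rm up}.
$$

A clipped pair step does not increase the number of positive coordinates in any group. In $B$, an up step lowers this number by one and a down step raises it by at most one. In $P\cup N$, a down step lowers it by at least one and an up step raises it by at most two. Hence

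$$
(5.12)\qquad T_{\rm up}\le n+T_{\rm down},\qquad T_{\rm down}\le n+2T_{\rm up}.
$$

If $T_{\rm up}=0$, these inequalities give $T\le3n$.

For the general case, let $m_G=\max_{i\in G}g_i^0$ for each group $G$, and define

$$S=\{p\in P:\ g^0_p+m_N-m_B<v/3\}\ \cup\ \{q\in N:\ m_P+g^0_q-m_B<v/3\}.$$

We follow the number $\sigma$ of positive coordinates in $S$. Initially $\sigma\le n$.

*Pair steps.* Suppose mass moves from $j$ to $i\in S$. Then $g_j^0<g_i^0$, so $j\in S$, and $j$ is emptied. Thus pair steps do not increase $\sigma$.

*Down steps.* These never increase $\sigma$. Suppose step $k$ is $e_r-e_p-e_q$ and is not bad. Let $p'$ be a leader of $P$ at $x^0$. Since (5.9) fails, $g^k_{p'}+g^k_q-g^k_r\le0$. By (5.10),

$$m_P+g_q^0-m_B\le g^0_{p'}+g^0_q-g^0_r<v/3,$$

so $q\in S$. Symmetrically, $p\in S$. The step therefore lowers $\sigma$.

*Up steps.* Coordinates in $B\cap W$ are never revived, so at most $n$ up steps empty such a coordinate. Each of these raises $\sigma$ by at most two. In any other up step $e_p+e_q-e_r$, the coordinate $r$ is a leader at some $x^l$. Let $r'$ be a leader of $B$ at $x^0$. By (5.10),

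$$g^l_p+g^l_q-g^l_{r'}\ge g^l_p+g^l_q-g^l_r>2v/3 .$$

A second application of (5.10) gives $g^0_p+g^0_q-m_B>v/3$. Hence $p,q\notin S$, and $\sigma$ is unchanged.

It follows that $T_{\rm down}-M\le3n$. Then (5.12) gives $T_{\rm up}\le4n+M$, and (5.11) gives $T_{\rm pair}\le10n+2M$. The three bounds sum to $17n+4M$. ∎

Put $\rho=1+\theta^2\mu/(6L)$.

**THEOREM 5.1.** *Consider the first $T$ steps of a regular run, $M$ of which are bad, and let*

$$J=\left\lfloor\frac{T-4M}{18n}\right\rfloor .$$

*(a) If all slopes are at least $\tau>0$, then $J\le6LE_0/\tau^2$.*

*(b) If (3.5) holds, then $E_T\le\rho^{-J}E_0$.*

*If none of the steps is a clipped up step, both statements also hold with $J=\lfloor T/(18n)\rfloor$.*

*Proof.* Divide the steps into consecutive segments. Close the current segment as soon as its total gain reaches $v^2/(6L)$, where $v$ is the smallest slope in the segment so far. By (2.3), a free step always closes its segment.

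Lemma 5.1 therefore applies to each closed segment without its last step, and to the final unclosed segment. If $J'$ segments are closed, then

$$T\le J'(17n+1)+17n+4M<18n(J'+1)+4M,$$

so $J'\ge J$. If there are no clipped up steps, the second bound of Lemma 5.1 lets us omit the term $4M$.

In case (a), each closed segment gains at least $\tau^2/(6L)$, and the total gain is at most $E_0$.

In case (b), consider a closed segment from $x^k$ to $x^l$. By (3.5), (2.4) and monotonicity of $E$, its smallest slope satisfies $v^2\ge\theta^2\mu E_l$. Hence $E_k-E_l\ge(\rho-1)E_l$, that is, $E_l\le E_k/\rho$. ∎

We first apply Theorem 5.1 to the unmodified algorithm. For a maximizer $x^*$, consider the face

$$\mathcal F^*=\{x\in\mathcal F:\ g(x^*)^T(x-x^*)=0\}.$$

Call a coordinate $i$ *degenerate* at $x^*$ if $x_i^*=0$ but $x_i>0$ for some $x\in\mathcal F^*$. Under strict complementarity there are no degenerate coordinates. We need less than this.

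**THEOREM 5.2.** *Suppose that the limit $x^*$ in Theorem 4.2(b) has no degenerate coordinate in $P\cup N$, or has none in $B$. Then there is a $k_0$ such that*

$$E_k\le\rho^{-\lfloor(k-k_0)/(18n)\rfloor}E_{k_0}\qquad\text{for all }k\ge k_0 .$$

*By (4.8), the iterates also converge linearly.*

*Proof.* Let $g^*=g(x^*)$, and let $\eta>0$ be smaller than every nonzero value of $|u^Tg^*|$, $u\in\mathcal U$. For all large $k$ we have $|u^T(g^k-g^*)|<\eta/2$ on $\mathcal U$. We consider only such $k$.

If $x^k\notin\mathcal F^*$, then $(x^*-x^k)^Tg^*>0$. Lemma 2.1 gives a feasible $u$ with $u^Tg^*>0$, so $V(x^k)>\eta/2$. Since $\liminf_kV(x^k)=0$, some $x^k$ lies in $\mathcal F^*$.

Such a point maximizes $x^Tg^*$ over $\mathcal F$, so $(u^k)^Tg^*\le0$. Also, $v_k>0$ implies $(u^k)^Tg^*>-\eta/2$. Hence $(u^k)^Tg^*=0$ and $x^{k+1}\in\mathcal F^*$. Thus the run eventually stays in $\mathcal F^*$.

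The coordinates that are positive at $x^*$ eventually stay positive. So from some $k_0$ on, only degenerate coordinates are emptied. Under the first hypothesis the remaining run has no bad steps, and under the second it has no clipped up steps. In both cases Theorem 5.1(b) applies. ∎

Theorem 5.1 also shows how to obtain a rate with no assumptions. Define *guarded aSMO* by one additional rule:

> If the selected step would be bad, use instead the steepest direction of $I_2$ found in stage 1.

The maxima in (5.9) are available from stage 1, so this takes constant additional time. It introduces no parameter.

**COROLLARY 5.1.** *For every instance, initial point and convention, the iterates of guarded aSMO satisfy*

$$E_k\le\rho^{-\lfloor k/(18n)\rfloor}E_0 .$$

*If $\tau>0$, it stops with the accuracy stated in Theorem 4.2(a) after at most*

$$18n\,\min\left\{1+\frac{6LE_0}{\tau^2},\ \ 2+\Big(1+\frac{6L}{\theta^2\mu}\Big)\ln^+\frac{6LE_0}{\tau^2}\right\}$$

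*iterations, where $\ln^+t=\ln\max(t,1)$.*

*Proof.* By (5.9), the substituted direction is steeper than the rejected one, and it increases a leader. So the run is regular, satisfies (3.5), has slopes greater than $\tau$ and has $M=0$. Theorem 5.1 gives the rate and the first iteration bound.

Let $J_1=1+\lfloor\ln^+(6LE_0/\tau^2)/\ln\rho\rfloor$. After $18nJ_1$ steps we have $E<\tau^2/(6L)$. By Theorem 5.1(a), applied from that point, fewer than $18n$ steps remain. The second bound follows from $1/\ln(1+t)\le1+1/t$, and the accuracy follows from (2.4). ∎

Since $E$ is bounded on $\mathcal F$, these bounds are uniform in the initial point.

## 6 Counterexamples

We show that Theorem 4.2 fails under the index convention and that Corollary 5.1 fails without the guard.

**THEOREM 6.1.** *There is an instance of (1.1)–(1.2) with $n=8$ and positive definite $K,K^*$ for which the following holds for every $\tau\in[0,1/4]$ and every way of breaking ties.*

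*(a) Under the index convention, there is an initial point from which aSMO never stops and converges to a non-optimal point.*

*(b) Under the class convention, for every integer $m\ge2$ there is a rational initial point of bit length $O(\log m)$ from which aSMO makes at least $2(m-1)$ iterations.*

We make aSMO perform the subtractive Euclidean algorithm. Backman and Huynh [1] used this device for the Ford–Fulkerson method, where an adversary may choose the augmenting paths. Here the choices must be forced by the selection rule.

*Proof.* **The instance.** Let $P=\{1,3,5,7\}$, $N=\{2,4,6,8\}$ and $C=1/4$. With orthonormal vectors $w_0,\dots,w_7$, put

$$
\begin{aligned}
z_1&=10w_1, & z_2&=10w_2,\\
z_3&=z_1+w_5-2w_6+100w_3,\quad & z_4&=z_2+w_6-2w_5+100w_4,\\
z_5&=\tfrac32w_0-z_2+w_5, & z_6&=\tfrac32w_0-z_1+w_6,\\
z_7&=w_0-z_1+100w_7, & z_8&=w_0-z_2-100w_7 .
\end{aligned}
$$

These vectors are linearly independent. Indeed, in a vanishing combination the components along $w_3,\dots,w_6$ eliminate $z_3,\dots,z_6$, and those along $w_0,w_7$ then eliminate $z_7,z_8$.

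Let $K^*$ be diagonal, with $K^*_{55}=2$ and all other diagonal entries equal to $1$. Set

$$K_{ij}=y_iy_j\,z_i^Tz_j-K^*_{ij}/\gamma .$$

For large $\gamma$ both matrices are positive definite. For $1\le i\le8$,

$$
(6.13)\qquad g_i=1-z_i^T\sum_j\alpha_jz_j+\frac{K^*_{ii}(C-\beta_i)}\gamma,\qquad g_{8+i}=\frac{2K^*_{ii}(C-\alpha_i-\beta_i)}\gamma .
$$

For small $a,b,c\ge0$, define $x(a,b,c)\in\mathcal F$ by

$$x_5=a,\quad x_6=b,\quad x_{13}=c,\quad x_1=\tfrac12-a-c,\quad x_2=\tfrac12-b-c,\quad x_7=x_8=\tfrac12,$$

with all other coordinates zero. At this point, (6.13) gives exactly

$$
(6.14)\qquad g_1-g_3=a-2b,\qquad g_2-g_4=b-2a .
$$

**Slopes and scores.** At $x(0,0,0)$ we have $\sum_j\alpha_jz_j=w_0$, so

$$(g_1,\dots,g_8)=\left(1,1,1,1,-\tfrac12,-\tfrac12,0,0\right)+\tfrac1{4\gamma}(1,1,1,1,2,1,1,1).$$

Two strict properties hold there for large $\gamma$, and hence in a neighborhood. First, coordinate $13$ is the unique leader of $B$. Second, the range of $g$ on $N$ exceeds its range on $P$; at $x(0,0,0)$ these ranges are $3/2$ and $3/2-1/(4\gamma)$.

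As $\gamma\to\infty$, the derivatives in $B$ tend to zero and the curvature of $u$ tends to $\|\sum_{i\le8}u_iz_i\|_2^2$. The limiting values at $x(0,0,0)$ for directions in $I_2\cup I_3$ are as follows.

| Direction | Slope | Curvature | Score |
|---|---|---|---|
| up, $\{p,q\}=\{1,6\}$ or $\{5,2\}$ | $1/2$ | $13/4$ | $1/13$ |
| down, $\{p,q\}=\{5,6\}$ | $1$ | $211$ | $1/211$ |
| involving $3$ or $4$, or with $\{p,q\}=\{5,8\}$ | in $[-2,2]$ | $\ge10^4$ | $\le1/2500$ |
| any whose $\alpha$-indices are not $\{1,6\}$ or $\{5,2\}$ | in $[-2,2]$ | $\ge200$ | $\le1/50$ |

Fix a large integer $\gamma$, and then a small rational $\delta>0$, so that these two properties and all strict comparisons below hold for $a,b,c\le\delta$. We also take $\delta$ smaller than the unclipped step lengths in the first two rows, which are close to $2/13$ and $1/211$. Since $13$ is the leader of $B$ and the only coordinate of $B$ that can be positive, type 1 has no candidates.

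**Case A: $a,b>0$, $c=0$ and $b<2a$.** By (6.14), the unique leader of $N$ is $4$. The steepest direction of $I_2$ is $e_4-e_6$, so every candidate of type 2 involves $4$.

No up direction is feasible, and the steepest down direction is $e_{13}-e_5-e_6$. Both conventions keep $5$. The feasible choices of $q$ are $2$, $6$ and $8$, and $q=2$ gives a negative slope. Since $1/211>1/2500$, the algorithm selects $q=6$ over all other candidates. It moves to $x(a-s,b-s,s)$, where $s=\min(a,b)$.

**Case B: $a,c>0$ and $b=0$.** By (6.14), the unique leaders of $P$ and $N$ are $1$ and $4$. The steepest direction of $I_3$ is $e_1+e_4-e_{13}$, and both conventions keep $1$. Since $1/13>1/50$, the selected direction is $e_1+e_6-e_{13}$. The algorithm moves to $x(a,c,0)$.

**Case C: $b,c>0$ and $a=0$.** The unique leaders of $P$ and $N$ are now $3$ and $2$. The steepest direction of $I_3$ is $e_3+e_2-e_{13}$, and the index convention keeps $2$. As in Case B, the algorithm selects $e_5+e_2-e_{13}$ and moves to $x(c,b,0)$.

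**The runs.** If $0<b<a$, then under either convention Cases A and B take $x(a,b,0)$ to $x(a-b,b,0)$ in two iterations. Starting from $x(\delta,\delta/m,0)$, this happens $m-1$ times, which proves (b).

If $a<b<2a$, then under the index convention Cases A and C take $x(a,b,0)$ to $x(a,b-a,0)$. Let $\varphi=(\sqrt5-1)/2$. Since $1-\varphi=\varphi^2$ and $1/\varphi<2$, four iterations give

$$x(\delta,\varphi\delta,0)\ \longrightarrow\ x(\varphi^2\delta,\varphi\delta,0)\ \longrightarrow\ x(\varphi^2\delta,\varphi^3\delta,0).$$

The last point is the first with $\delta$ replaced by $\varphi^2\delta$. So the run is infinite and converges to $x(0,0,0)$. There the direction $e_1-e_7$ is feasible and has slope $1$, so the limit is not optimal. This proves (a). ∎

**REMARK 6.1.** The same runs occur, after rescaling, with the RBF kernels used in [10]. The numbers $d_{ij}=K_{ii}+K_{jj}-2K_{ij}$ are the squared distances of affinely independent points. Such matrices form an open cone among the symmetric matrices with zero diagonal. Hence, for small $t>0$, the numbers $-\ln(1-td_{ij}/2)$ are also squared Euclidean distances, and $K'_{ij}=1-td_{ij}/2$ is an RBF kernel matrix.

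On vectors whose entries sum to zero, the quadratic form of $K'$ equals that of $tK$. Treat $K^*$ in the same way, with the same $t$, and replace $C$ by $C/t$. By (1.2), the new objective satisfies $f'(x/t)=f(x)/t$ on the affine hull of $\mathcal F$. Slopes are unchanged and all scores are divided by $t$, so aSMO makes the same choices.

## 7 Conclusions

Under the class convention, aSMO needs no threshold $\kappa$: it terminates for every positive tolerance and converges to a solution for zero tolerance. Under the index convention, termination can fail. The constant-time guard gives explicit iteration bounds and a global linear rate under any convention.

Two questions remain. We do not know whether unguarded aSMO under the class convention converges linearly when its limit is degenerate in both $\alpha$ and $\beta$. Also, the runs in Sec. 6 use specially chosen initial points, and we have not determined whether such runs can start from $\alpha=0$, $\beta=(C,\dots,C)$.

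## References

[1] S. Backman and T. Huynh. Transfinite Ford–Fulkerson on a finite network. arXiv:1504.04363.

[2] A. Bordes, S. Ertekin, J. Weston, and L. Bottou. Fast kernel classifiers with online and active learning. *JMLR*, 6:1579–1619, 2005.

[3] R.-E. Fan, P.-H. Chen, and C.-J. Lin. Working set selection using second order information for training support vector machines. *JMLR*, 6:1889–1918, 2005.

[4] M. Gupta. Guarded block transfers for polytope distance: Linear convergence with explicit constants and gap-certified screening for SVM training. arXiv:2610.15829.

[5] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[6] S. S. Keerthi and E. G. Gilbert. Convergence of a generalized SMO algorithm for SVM classifier design. *Machine Learning*, 46:351–360, 2002.

[7] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. In *NIPS*, 2015.

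[8] J. Lee and S. Yun. Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460.

[9] N. List and H. U. Simon. General polynomial time decomposition algorithms. *JMLR*, 8:303–321, 2007.

[10] D. Pechyony, R. Izmailov, A. Vashist, and V. Vapnik. SMO-style algorithms for learning using privileged information. In *DMIN*, 2010.

[11] J. Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods: Support Vector Learning*, pages 185–208. MIT Press, 1999.

[12] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press, 1969.

[13] N. Takahashi and T. Nishi. Rigorous proof of termination of SMO algorithm for support vector machines. *IEEE Trans. on Neural Networks*, 16(3):774–776, 2005.

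[14] P. Tseng and S. Yun. A coordinate gradient descent method for linearly constrained smooth optimization and support vector machines training. *Computational Optimization and Applications*, 47:179–206, 2010.

[15] V. Vapnik and A. Vashist. A new learning paradigm: Learning using privileged information. *Neural Networks*, 22(5–6):544–557, 2009.
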